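\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{A short proof of stabilization by POD reduced-order Riccati feedback for selfadjoint systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a linear control system with a selfadjoint generator and a bounded control operator. Assume that it is exponentially stable apart from $\ell$ simple, controllable, exponentially growing modes. Tr\'elat, Wang and Xu proved that it is stabilized by the Riccati feedback of a reduced model of order $m\geq\ell$ obtained by Proper Orthogonal Decomposition (POD), provided that the weight on the state is small and that one uses sufficiently many equally spaced snapshots of a free trajectory exciting all growing modes. We give a short and elementary proof of their theorem. One explicit Lyapunov operator provides an upper bound and a lower bound for the reduced Riccati matrix, and also the decay of the closed-loop system. The proof gives in addition a convergence rate for the feedback and thresholds that do not depend on $m$.
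\end{abstract}

\textbf{Keywords:} Feedback stabilization, Proper Orthogonal Decomposition, Riccati inequalities, Lyapunov functions.

\medskip

\textbf{AMS subject classifications:} 93D15, 93C25, 93B11, 49N10.

\section{Introduction and main result}

A standard way to stabilize a parabolic equation is to solve the algebraic Riccati equation of a finite-dimensional model and to apply the resulting feedback to the original system. This procedure is well understood for discretization schemes that approximate the whole state space (see, e.g., \cite{BadraRaymond, BanksKunisch}, and \cite{NatarajanPaunonen} for reduced-order output feedback). Proper Orthogonal Decomposition (POD) produces much smaller models from snapshots of a trajectory, and has been used numerically for feedback design (see, e.g., \cite{AtwellKing}). POD spaces of fixed dimension do not approximate every state, however, so that a different argument is needed.

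Such an argument was given by Tr\'elat, Wang and Xu \cite[Theorem 1]{TWX} for selfadjoint systems with finitely many unstable modes. They show that the leading singular values of the snapshot matrix blow up, split the POD space accordingly, and study each block of the reduced system. They then carry out a two-parameter asymptotic analysis of the Riccati equation, first for block diagonal systems and then in general. We are not aware of another proof.

The objective of this paper is to prove the same theorem more simply. We do not split the POD space and we take no limit in the Riccati equation. Instead, we write down two operators at which the left-hand side of that equation has opposite signs, and we deduce that the maximal solution lies between them. No result of \cite{TWX} is used, but our treatment of the snapshots builds on ideas of that paper, as detailed in Section \ref{sec:strategy}.

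\medskip

Sections \ref{sec:setting} and \ref{sec:POD} fix the assumptions and the notation. The theorem is stated in Section \ref{sec:main} and its proof is outlined in Section \ref{sec:strategy}. Section \ref{sec:resultsPOD} establishes the one property of POD that we need, and Section \ref{sec:proof} derives the theorem from it. Section \ref{sec:ccl} gathers some final comments. Appendix \ref{app} contains the proof of a classical comparison principle.

\subsection{General setting and assumptions}\label{sec:setting}
The state space $H$ and the control space $U$ are real Hilbert spaces. The operator $A:D(A)\to H$ is selfadjoint and bounded above, $(S(t))_{t\geq0}$ is the semigroup that it generates, and $B\in L(U,H)$. We study the system
\begin{equation}\label{system}
\dot y(t)=Ay(t)+Bu(t),\qquad t>0,
\end{equation}
under the assumptions of \cite{TWX}:
\begin{enumerate}[label=$\bf (H_\arabic*)$]
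\item\label{H1} There is an orthogonal decomposition $H=E_\ell\oplus F_\ell$, with $E_\ell\subset D(A)$ of finite dimension $\ell$, such that $AE_\ell\subset E_\ell$ and $A(F_\ell\cap D(A))\subset F_\ell$.
\item\label{H2} For some $\gamma>0$, one has $\|S(t)z\|\leq e^{-\gamma t}\|z\|$ for all $z\in F_\ell$ and $t\geq0$.
\item\label{H3} The eigenvalues $\lambda_1,\dots,\lambda_\ell$ of $A_\ell=A|_{E_\ell}$ are simple and positive. The smallest one is denoted by $\beta$.
\item\label{H4} With $P_\ell$ the orthogonal projection onto $E_\ell$, the Kalman condition holds:
$$\mathrm{rank}(P_\ell B,A_\ell P_\ell B,\dots,A_\ell^{\ell-1}P_\ell B)=\ell.$$
\end{enumerate}
If $\ell=0$, then $\beta$ stands for any positive number and all operators on $E_\ell$ are zero.

By \ref{H1}, $P_\ell$ commutes with $A$, hence with $S(t)$. Differentiating \ref{H2} at $t=0$ gives $\langle Az,z\rangle\leq-\gamma\|z\|^2$ on $F_\ell\cap D(A)$, so that
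\begin{equation}\label{garding}
\langle Ay,y\rangle\leq-\gamma\|y\|^2+(\gamma+\|A_\ell\|)\|P_\ell y\|^2\qquad\forall y\in D(A).
\end{equation}
By \ref{H3} and \ref{H4}, the Gramian
$$
W=\int_0^{+\infty}e^{-tA_\ell}P_\ell BB^*e^{-tA_\ell}\,dt
$$
is a well defined, symmetric and positive definite operator on $E_\ell$. We set
$$
X_\infty=W^{-1}P_\ell .
$$
This is a selfadjoint nonnegative operator on $H$, with range $E_\ell$.

\subsection{Proper Orthogonal Decomposition (POD)}\label{sec:POD}
Fix $T>0$ and $y_0\in H$. The snapshots and their span are
$$
y_k=S(kT)y_0\quad(k\geq1),\qquad D_n=\mathrm{Span}(y_1,\dots,y_n).
$$
The function $\lambda\mapsto\lambda e^{\lambda T}$ is bounded on the spectrum of $A$, hence $S(T)H\subset D(A)$ and $D_n\subset D(A)$. A \emph{POD space} $\overline D_{n,m}$ is any minimizer of
\begin{equation}\label{PODcost}
J(D)=\sum_{k=1}^n\mathrm{dist}(y_k,D)^2
\end{equation}
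among the subspaces $D\subset D_n$ of dimension at most $m$. Minimizers exist by compactness and need not be unique. Throughout, $\Pi$ denotes the orthogonal projection of $H$ onto $\overline D_{n,m}$.

\subsection{Main result}\label{sec:main}
\paragraph{The reduced system and its Riccati feedback.}
The reduced model is the control system on $\overline D_{n,m}$ defined by the pair
$$
A_{n,m}=\Pi A|_{\overline D_{n,m}},\qquad B_{n,m}=\Pi B.
$$
Its Riccati equation with weight $\varepsilon\geq0$ on the state reads
\begin{equation}\label{ARE}
A_{n,m}^*X+XA_{n,m}-XB_{n,m}B_{n,m}^*X+\varepsilon\,\id=0 .
\end{equation}
The feedback is defined by means of the following textbook fact (see \cite[Corollary 2.3.7]{AbouKandil} or \cite[Section 9.1]{LancasterRodman}), which is the only result of Riccati theory that we use without proof.
\begin{enumerate}[label=$\bf (R)$]
\item\label{R} If $(A_{n,m},B_{n,m})$ is stabilizable and $\varepsilon\geq0$, then \eqref{ARE} has a maximal symmetric solution $X_{n,m}(\varepsilon)$. It is positive semidefinite, and all eigenvalues of $A_{n,m}-B_{n,m}B_{n,m}^*X_{n,m}(\varepsilon)$ have nonpositive real part.
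\end{enumerate}
The dimension of $U$ plays no role here, since $B_{n,m}$ can be replaced with the square matrix $(B_{n,m}B_{n,m}^*)^{1/2}$, which has the same range. Inserting the feedback $u=-B_{n,m}^*X_{n,m}(\varepsilon)\Pi y$ into \eqref{system} gives
\begin{equation}\label{closedloop}
\boxed{\dot y(t)=\big(A-BB^*X_{n,m}(\varepsilon)\Pi\big)y(t)}
\end{equation}
This equation is well posed, since its generator is a bounded perturbation of $A$.

\paragraph{Main result.} The last assumption says that the snapshots excite every unstable mode.

\begin{theorem}\label{thm}
Assume \ref{H1}--\ref{H4}. Let $T>0$, let $y_0\in H$ satisfy
\begin{equation}\label{Kalmany0}
\mathrm{rank}(P_\ell y_0,A_\ell P_\ell y_0,\dots,A_\ell^{\ell-1}P_\ell y_0)=\ell,
\end{equation}
and let $0<\omega<\min(\beta,\gamma)$. There exist $\varepsilon_0>0$, $n_0\geq1$ and $C_0>0$ such that the following holds for all $m\geq\ell$, $n\geq n_0$, $\varepsilon\in[0,\varepsilon_0]$ and every POD space $\overline D_{n,m}$. The pair $(A_{n,m},B_{n,m})$ is stabilizable,
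\begin{equation}\label{rate}
\|X_{n,m}(\varepsilon)\Pi-X_\infty\|\leq C_0\big(\varepsilon+e^{-n\beta T}\big),
\end{equation}
and every solution of \eqref{closedloop} satisfies
\begin{equation}\label{decay}
\|y(t)\|\leq C_0e^{-\omega t}\|y(0)\|\qquad\forall t\geq0.
\end{equation}
\end{theorem}

\begin{remark}
Theorem 1 of \cite{TWX} is the exponential stability of \eqref{closedloop} for $n\geq n_0$ and $\varepsilon\in[0,\varepsilon_0]$, where $y_0\in D(A)$ and where $n_0$ and $\varepsilon_0$ may depend on $m$. It is therefore contained in Theorem \ref{thm}. The estimate \eqref{rate}, the uniformity in $m$ and the extension to $y_0\in H$ are by-products of the proof.
\end{remark}

\subsection{Strategy of the proof}\label{sec:strategy}
We treat the Riccati equation as an identity between quadratic forms. If $Z$ is a bounded selfadjoint operator on $H$, or on a subspace of $H$, and if $y\in D(A)$ belongs to that space, we set
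$$
q_Z(y)=2\langle Ay,Zy\rangle-\|B^*Zy\|^2 .
$$
Expanding the square gives
\begin{equation}\label{expand}
q_{Z+\Delta}(y)=q_Z(y)+2\langle(A-BB^*Z)y,\Delta y\rangle-\|B^*\Delta y\|^2 .
\end{equation}
A symmetric operator $X$ on $\overline D_{n,m}$ solves \eqref{ARE} if and only if
\begin{equation}\label{AREform}
q_X(v)=-\varepsilon\|v\|^2\qquad\forall v\in\overline D_{n,m}.
\end{equation}
The projection $\Pi$ does not appear in \eqref{AREform}. Hence an inequality for $q_Z$ proved on $D(A)$ is also an inequality for the reduced model, as soon as $Z$ leaves $\overline D_{n,m}$ invariant.

We will see that $q_{X_\infty}=0$ and that $A-BB^*X_\infty$ has a strict Lyapunov operator of the form $N=a\,\id+bX_\infty^2$. By \eqref{expand}, for small $\eta>0$, the form $q_{X_\infty+\eta N}$ is negative and the form $q_{X_\infty-\eta N}$ is positive. Suppose for a moment that $E_\ell\subset\overline D_{n,m}$. Then both operators $X_\infty\pm\eta N$ leave $\overline D_{n,m}$ invariant, and for small $\varepsilon$ the comparison principle places $X_{n,m}(\varepsilon)$ between them. Thus $X_{n,m}(\varepsilon)\Pi$ is close to $X_\infty$, and $N$ is still a Lyapunov operator for \eqref{closedloop}.

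In general, $\overline D_{n,m}$ only contains a copy of $E_\ell$ that is close to it in the graph norm of $A$. It suffices to move the finite-rank part of $X_\infty\pm\eta N$ to this copy, because the remaining part, a multiple of the identity, leaves every subspace invariant.

\medskip

Several ingredients are borrowed. Lemma \ref{lem:best} is a classical property of best low-rank approximation \cite{EckartYoung}. Lemma \ref{lem:Phi} condenses ideas from \cite[Lemmas 1, 2 and 4]{TWX}: compare the snapshots with their unstable parts, invert on the last $\ell$ snapshots, and express POD vectors through the snapshots to control the graph norm. For related estimates, see \cite{Singler} on POD errors in stronger norms, and \cite{HuWiermanQu, ZhangNakahiraQu} on recovering the unstable subspace from one trajectory in finite dimension. The feedback $-B^*X_\infty$ is the classical minimum-energy stabilizing feedback, which reflects the unstable eigenvalues (see \cite[Chapter 3]{KwakernaakSivan}). Comparison of Riccati solutions is classical \cite{RanVreugdenhil, Willems}, and so is the use of a closed-loop Lyapunov operator to measure their sensitivity \cite{KenneyHewer}. Our contribution is the pair of explicit bounds adapted to the POD space, which replaces the block analysis and the appendix of \cite{TWX}.

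\medskip

From now on, the assumptions of Theorem \ref{thm} are in force, $m\geq\ell$, $n\geq\max(\ell,1)$, and
$$
V=\overline D_{n,m},\qquad\delta_n=e^{-n\beta T}\in(0,1).
$$
The letter $C$ denotes constants that do not depend on $n$, $m$, $\varepsilon$, on the choice of $V$, or on the parameter $\eta$. For an operator $M$ with range in $D(A)$, we write $\|M\|_A=\|M\|+\|AM\|$.

\section{Some results on POD}\label{sec:resultsPOD}
\subsection{Relationship with best low-rank approximation}
Let $(e_k)$ be the canonical basis of $\R^n$. The Frobenius norm of a linear map $M:\R^n\to H$ is given by $\|M\|_F^2=\sum_k\|Me_k\|^2$. It dominates $\|M\|$ and can be computed in any orthonormal basis of $\R^n$. Define $Y:\R^n\to H$ by $Ye_k=y_k$, so that $J(V)=\|Y-\Pi Y\|_F^2$.

\begin{lemma}\label{lem:best}
Every linear map $M:\R^n\to H$ of rank at most $m$ satisfies $\|Y-\Pi Y\|_F\leq\|Y-M\|_F$. Moreover, $\Pi Y=YR$ for some orthogonal projection $R$ of $\R^n$.
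\end{lemma}

\begin{proof}
Let $Q$ be the orthogonal projection of $H$ onto $D_n$. The space $D=\mathrm{Ran}(QM)$ is admissible in \eqref{PODcost}, and $\mathrm{dist}(y_k,D)\leq\|Q(y_k-Me_k)\|\leq\|y_k-Me_k\|$. Hence $J(V)\leq J(D)\leq\|Y-M\|_F^2$.

Let $R$ be the orthogonal projection onto $(\ker\Pi Y)^\perp$. Its rank is at most $m$, and $\Pi YR=\Pi Y$. Computing in an orthonormal basis adapted to $R$, we find
$$
\|Y-\Pi Y\|_F^2=\|Y-YR\|_F^2+\|YR-\Pi Y\|_F^2 .
$$
By the first assertion with $M=YR$, the last term vanishes.
\end{proof}

\subsection{Approximation of the unstable subspace}
\begin{lemma}\label{lem:Phi}
There exists $\Phi\in L(H)$, with range in $V$, such that $\|\Phi-P_\ell\|_A\leq C\delta_n$.
\end{lemma}

\begin{proof}
Set $Y_s=(\id-P_\ell)Y$. The vectors $Y_se_k$ and $AY_se_k$ are the images under $S((k-1)T)$ of $(\id-P_\ell)y_1$ and $(\id-P_\ell)Ay_1$. By \ref{H2} they decay geometrically in $k$, so that $\|Y_s\|_F+\|AY_s\|_F\leq C$. Since $P_\ell Y$ has rank at most $\ell\leq m$, Lemma \ref{lem:best} gives $\|Y-\Pi Y\|_F\leq\|Y_s\|_F\leq C$. It also gives $(\id-P_\ell)\Pi Y=Y_sR$, that is,
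$$
\Pi Y-P_\ell Y=P_\ell(\Pi Y-Y)+Y_sR .
$$
As $AP_\ell$ is bounded, we obtain
\begin{equation}\label{bounded}
\|\Pi Y-P_\ell Y\|_A\leq C .
\end{equation}

Let $(\phi_j)$ be an orthonormal basis of $E_\ell$ with $A\phi_j=\lambda_j\phi_j$. By \eqref{Kalmany0}, no $\langle y_0,\phi_j\rangle$ is zero. Since $\langle y_k,\phi_j\rangle=(e^{\lambda_jT})^k\langle y_0,\phi_j\rangle$ and the numbers $e^{\lambda_jT}$ are distinct, the Vandermonde determinant shows that $(P_\ell y_1,\dots,P_\ell y_\ell)$ is a basis of $E_\ell$. Given $y\in H$, expand in this fixed basis
$$
e^{-(n-\ell)TA_\ell}P_\ell y=\sum_{k=1}^\ell c_kP_\ell y_k,
$$
and set $\Gamma y=\sum_{k=1}^\ell c_ke_{n-\ell+k}\in\R^n$. Then $\|\Gamma\|\leq C\delta_n$ by \ref{H3}, and applying $e^{(n-\ell)TA_\ell}$ to the expansion shows that $P_\ell Y\Gamma=P_\ell$. Take $\Phi=\Pi Y\Gamma$. Then $\Phi-P_\ell=(\Pi Y-P_\ell Y)\Gamma$, and we conclude by \eqref{bounded}.
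\end{proof}

\section{Proof of Theorem \ref{thm}}\label{sec:proof}
\subsection{A Lyapunov operator and a family of comparison operators}
We set $L=A-BB^*X_\infty$, with domain $D(A)$.

\begin{lemma}\label{lem:lyap}
We have $q_{X_\infty}=0$ on $D(A)$. Moreover, there exist $a,b>0$ such that $N=a\,\id+bX_\infty^2$ satisfies
\begin{equation}\label{lyap}
2\langle Ly,Ny\rangle\leq-\|y\|^2-2\omega\langle Ny,y\rangle\qquad\forall y\in D(A).
\end{equation}
\end{lemma}

\begin{proof}
Integrating the derivative of the integrand of $W$ gives $A_\ell W+WA_\ell=P_\ell BB^*$ on $E_\ell$. Multiplying by $W^{-1}$ on the left and by $X_\infty$ on the right, we get
\begin{equation}\label{riccati0}
X_\infty Ay+AX_\infty y=X_\infty BB^*X_\infty y\qquad\forall y\in D(A).
\end{equation}
Taking the scalar product with $y$ yields $q_{X_\infty}(y)=0$.

Let $z=X_\infty y\in E_\ell$. Then $P_\ell y=Wz$, and \eqref{riccati0} reads $X_\infty Ly=-Az$. By \eqref{garding} and \ref{H3}, respectively,
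$$
\langle Ly,y\rangle\leq-\gamma\|y\|^2+\kappa\|y\|\|z\|,\qquad
\langle Ly,X_\infty^2y\rangle=-\langle Az,z\rangle\leq-\beta\|z\|^2,
$$
where $\kappa=(\gamma+\|A_\ell\|)\|W\|+\|B\|^2+1$. Choose $a$ and $b$ such that $a(\gamma-\omega)=1$ and $2b(\beta-\omega)=a^2\kappa^2$. Since $\langle Ny,y\rangle=a\|y\|^2+b\|z\|^2$, we obtain
\[
2\langle Ly,Ny\rangle+2\omega\langle Ny,y\rangle
\leq-2\|y\|^2+2a\kappa\|y\|\|z\|-a^2\kappa^2\|z\|^2\leq-\|y\|^2 .\qedhere
\]
\end{proof}

With $\Phi$ given by Lemma \ref{lem:Phi}, we define, for $|\eta|\leq1$,
\begin{equation}\label{defZ}
\boxed{Z_\eta=\Phi X_\infty\Phi^*+\eta\big(a\,\id+b\,\Phi X_\infty^2\Phi^*\big)}
\end{equation}
This operator is selfadjoint, and positive definite if $\eta>0$. It leaves $V$ invariant because $\mathrm{Ran}(\Phi)\subset V$. Note also that $\|\Phi\|\leq C$.

\begin{lemma}\label{lem:Z}
We have $\|Z_0-X_\infty\|\leq C\delta_n$. Moreover, there exists $C_1\geq1$, independent of $n$, $m$, $V$ and $\eta\in[-1,1]$, such that
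\begin{equation}\label{qZ}
\big|q_{Z_\eta}(y)-2\eta\langle Ly,Ny\rangle\big|\leq C_1(\eta^2+\delta_n)\|y\|^2\qquad\forall y\in D(A).
\end{equation}
\end{lemma}

\begin{proof}
The operator $M=X_\infty+\eta bX_\infty^2$ satisfies $M=P_\ell MP_\ell$ and $\|M\|_A\leq C$. We have $Z_\eta=X_\infty+\eta N+\Delta$, where
$$
\Delta=\Phi M\Phi^*-M=(\Phi-P_\ell)M\Phi^*+M(\Phi-P_\ell)^* .
$$
By Lemma \ref{lem:Phi}, the range of $\Delta$ lies in $D(A)$ and $\|\Delta\|_A\leq C\delta_n$. For $\eta=0$, this gives the first assertion. Next, by \eqref{expand} and since $q_{X_\infty}=0$,
$$
q_{Z_\eta}(y)-2\eta\langle Ly,Ny\rangle=2\langle Ly,\Delta y\rangle-\|B^*(\eta N+\Delta)y\|^2 .
$$
Since $A$ is selfadjoint, $\langle Ly,\Delta y\rangle=\langle y,(A-X_\infty BB^*)\Delta y\rangle$, whose absolute value is at most $C\delta_n\|y\|^2$. The squared norm is at most $C(\eta^2+\delta_n^2)\|y\|^2$. This proves \eqref{qZ}.
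\end{proof}

\subsection{Proof of Theorem \ref{thm}}
Set $\eta=2(\varepsilon+C_1\delta_n)>0$. We take $\varepsilon_0$ small and $n_0$ large, so that $2C_1\eta<1$ whenever $\varepsilon\in[0,\varepsilon_0]$ and $n\geq n_0$. Then $\eta<1$ and
$$
\eta-C_1(\eta^2+\delta_n)>\frac\eta2-C_1\delta_n=\varepsilon .
$$
By \eqref{lyap}, $2\langle Lv,Nv\rangle\leq-\|v\|^2$ on $V$. Hence \eqref{qZ}, applied with $\eta$ and with $-\eta$, gives
\begin{equation}\label{signs}
q_{Z_\eta}(v)<-\varepsilon\|v\|^2<q_{Z_{-\eta}}(v)\qquad\forall v\in V\setminus\{0\}.
\end{equation}
For a symmetric operator $Z$ on $V$, we write
$$
L_Z=A_{n,m}-B_{n,m}B_{n,m}^*Z=\Pi(A-BB^*Z)|_V ,
$$
and we use the same notation $Z_{\pm\eta}$ for the restrictions of these operators to $V$.

\medskip

\emph{Step 1: the reduced system is stabilizable.}
For $v\in V\setminus\{0\}$, we have $Z_\eta v\in V$, and therefore
$$
2\langle L_{Z_\eta}v,Z_\eta v\rangle=q_{Z_\eta}(v)-\|B^*Z_\eta v\|^2<0 .
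$$
Since $Z_\eta$ is positive definite, $\langle Z_\eta v,v\rangle$ is a strict Lyapunov function for $\dot v=L_{Z_\eta}v$, so all eigenvalues of $L_{Z_\eta}$ have negative real part. Thus $(A_{n,m},B_{n,m})$ is stabilizable. By \ref{R}, $X=X_{n,m}(\varepsilon)$ exists and all eigenvalues of $L_X$ have nonpositive real part.

\medskip

\emph{Step 2: proof of \eqref{rate}.}
In view of \eqref{AREform}, the inequalities \eqref{signs} read $q_{Z_\eta}<q_X<q_{Z_{-\eta}}$ on $V\setminus\{0\}$. By Step 1, the comparison principle (Lemma \ref{lem:comp} in Appendix \ref{app}) applies to the pairs $(Z_\eta,X)$ and $(X,Z_{-\eta})$. It gives
$$
Z_{-\eta}\leq X\leq Z_\eta\qquad\text{on }V.
$$
By \eqref{defZ}, it follows that $|\langle(X-Z_0)v,v\rangle|\leq C\eta\|v\|^2$ on $V$. The operator $X\Pi-Z_0$ is selfadjoint on $H$ with range in $V$, so it vanishes on $V^\perp$. Hence $\|X\Pi-Z_0\|\leq C\eta$. Together with $\|Z_0-X_\infty\|\leq C\delta_n$, this proves \eqref{rate}.

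\medskip

\emph{Step 3: proof of \eqref{decay}.}
The generator of \eqref{closedloop} is $L-G$, with $G=BB^*(X\Pi-X_\infty)$. By \eqref{rate}, we can decrease $\varepsilon_0$ and increase $n_0$, independently of $m$ and $V$, so that $2\|N\|\|G\|\leq1$. If $y(0)\in D(A)$, the solution is of class $C^1$ in $H$ and takes values in $D(A)$, and \eqref{lyap} gives
$$
\frac{d}{dt}\langle Ny,y\rangle=2\langle Ly,Ny\rangle-2\langle Gy,Ny\rangle\leq-2\omega\langle Ny,y\rangle .
$$
As $N\geq a\,\id$, we get $\|y(t)\|\leq(\|N\|/a)^{1/2}e^{-\omega t}\|y(0)\|$. This extends to all $y(0)\in H$ by density, which completes the proof. \qed

\section{Conclusion and perspectives}\label{sec:ccl}
The theorem of \cite{TWX} follows from two facts: the POD space nearly contains the unstable subspace in the graph norm, and Riccati inequalities pass to any subspace left invariant by the operator at which they are evaluated. We close with three comments.

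\begin{itemize}
\item Section \ref{sec:proof} uses POD only through Lemma \ref{lem:Phi}. Under \ref{H1}--\ref{H4}, and for small $\varepsilon$, it therefore proves \eqref{decay} for every finite-dimensional space $V\subset D(A)$ that contains the range of an operator $\Phi\in L(H)$ with $\|\Phi-P_\ell\|_A$ small enough. The thresholds do not depend on $\dim V$.

\item For general spaces $V$, closeness in the norm of $H$ would not suffice. Suppose that $\ell=1$ and that $A$ has orthonormal eigenvectors $\phi_j$ with eigenvalues $\lambda_j\to-\infty$. The vectors $v_j=\phi_1+(2\lambda_1/|\lambda_j|)^{1/2}\phi_j$, $j\geq2$, converge to $\phi_1$ in $H$, but $\langle Av_j,v_j\rangle=-\lambda_1$. The model reduced to $\R v_j$ is thus stable, and its Riccati feedback for $\varepsilon=0$ is zero.

\item The proof of Lemma \ref{lem:Z} uses both the selfadjointness of $A$ and the boundedness of $B$. The questions raised in \cite[Section 4]{TWX} on damped wave equations and on boundary controls are not addressed here.
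\end{itemize}

\appendix

\section{Appendix: a comparison principle in Riccati theory}\label{app}
The following lemma is a form of the classical comparison theorem (see \cite{LancasterRodman, RanVreugdenhil}). We include its proof for completeness.

\begin{lemma}\label{lem:comp}
Let $Z$ and $Z'$ be symmetric operators on $V$. Assume that all eigenvalues of $L_Z=\Pi(A-BB^*Z)|_V$ have nonpositive real part, and that $q_Z<q_{Z'}$ on $V\setminus\{0\}$. Then $Z'\leq Z$.
\end{lemma}

\begin{proof}
Set $\Delta=Z'-Z$. Since $\Delta v\in V$, the identity \eqref{expand} gives
$$
2\langle L_Zv,\Delta v\rangle=q_{Z'}(v)-q_Z(v)+\|B^*\Delta v\|^2>0\qquad\forall v\in V\setminus\{0\}.
$$
By compactness of the unit sphere of $V$, there exists $s>0$ such that $\langle(L_Z-s\,\id)v,\Delta v\rangle\geq0$ on $V$. Along any solution of $\dot v=(L_Z-s\,\id)v$, the quantity $\langle\Delta v(t),v(t)\rangle$ is therefore nondecreasing. It tends to $0$, because all eigenvalues of $L_Z-s\,\id$ have negative real part. Hence $\langle\Delta v(0),v(0)\rangle\leq0$, and $v(0)\in V$ is arbitrary.
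\end{proof}

\end{document}
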